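# When Does the Naive Estimator Dominate the UMVCUE? A Sharp Risk Bound for Two-Stage Drop-the-Losers Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**: Removing the selection bias after a drop-the-losers trial can increase the mean squared error. We determine exactly when it does so for all values of the treatment means. Each of $k$ Gaussian treatments with a common known variance is given to $n_1$ subjects. The $d$ treatments with the smallest sample means are dropped, and each of the other $m=k-d$ is given to $n_2$ further subjects. The criterion is the unconditional mean squared error, summed over the retained treatments. We prove a sharp lower bound on the risk of every conditionally unbiased estimator in terms of the risk of the maximum likelihood estimator (MLE). It follows that the MLE dominates the uniformly minimum variance conditionally unbiased estimator (UMVCUE) for all $n_1$ and $n_2$ if and only if at most three treatments are dropped. For $d\ge4$, domination holds if and only if $n_2/(n_1+n_2)\le\tau_d$. The threshold $\tau_d$ solves an explicit equation, does not depend on $m$, and is asymptotic to $\beta^2/(2\log d)$, with $\beta\approx0.673$. In all these designs, an explicit weighted average of the two estimators dominates the UMVCUE. When $m=1$ and $k\ge3$, it also has a smaller maximum risk than the MLE.

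*AMS 2010 SUBJECT CLASSIFICATIONS:* 62F07 · 62F10 · 62C15

## 1. Introduction

Many clinical trials begin with several candidate treatments, discard the weaker ones at an interim analysis and continue with the rest. At the end of such a drop-the-losers design (DLD), the effects of the retained treatments have to be estimated. The naive estimator, which is also the MLE, pools the two stages. It is biased upwards, because the first stage data were used for the selection.

Cohen and Sackrowitz (1989) removed this bias by Rao–Blackwellizing the second stage mean, which gives the UMVCUE. Bowden and Glimm (2008) extended the construction to general sample sizes and to treatments of any rank. Versions for an unknown variance were given by Cohen and Sackrowitz (1989), Robertson and Glimm (2019) and Masihuddin and Misra (2023). When one treatment is retained, Carreras and Brannath (2013) proved that the bias of the MLE is largest at equal means, and Lu et al. (2013) proved that the MLE is not minimax for $k\ge3$. For numerical comparisons of the two estimators, see Bowden et al. (2014) and the review by Robertson et al. (2023).

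The work closest to ours is Masihuddin and Misra (2022), which treats $k=2$. They proved that the MLE is minimax, and admissible among location and permutation equivariant estimators. They also showed that the UMVCUE is inadmissible, by truncating it in the manner of Brewster and Zidek (1974). Their simulations suggest the stronger statement that the MLE itself dominates the UMVCUE, and they ask about designs with more than two treatments.

We find how far this stronger statement extends, for Gaussian treatments with a common known variance and equal sample sizes within each stage. Under the unconditional total mean squared error, it holds for all stage sizes if and only if **at most three treatments are dropped**, however many are retained. For a single winner this means $k\le4$. When more treatments are dropped, we find the exact range of stage sizes for which it holds. To our knowledge, no such criterion was previously available.

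The difficulty is that two risk functions must be compared on the whole of $\mathbb R^k$, and locating their maxima does not settle this. Our main tool is an inequality for convex decreasing functions, which reduces the comparison to a single configuration of the means.

Section 2 describes the model and gives a formula for the risks. Section 3 proves the inequality and the lower bound. Section 4 derives the criterion for domination and studies partial bias corrections. Section 5 gives some numerical values, and Section 6 concludes. The longer proofs of lemmas are in the Appendix.

## 2. Preliminaries

Let $k=m+d$, where $m,d\ge1$. Responses to treatment $i$ are independent $N(\mu_i,\sigma^2)$ variables, with $\underline\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^k$ unknown and $\sigma^2$ known. In the first stage, each treatment is given to $n_1\ge1$ subjects, yielding sample means $\overline X_1,\dots,\overline X_k$. Let $S$ be the set of indices of the $m$ largest of these (ties have probability zero). In the second stage, each treatment $i\in S$ is given to $n_2\ge1$ new subjects, yielding the sample mean $\overline Y_i$. It is convenient to define $\overline Y_i$ for every $i$, independently of the first stage, and to observe it only for $i\in S$.

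We choose the unit of measurement so that $\sigma^2/n_1=1$. Our notation is as follows:

- $\tau=n_2/(n_1+n_2)$ and $\sigma_*^2=\sigma^2/(n_1+n_2)$;
- $Z_i=\overline X_i-\mu_i$ and $T_i=(1-\tau)\overline X_i+\tau\overline Y_i$;
- $M_i$: the $m$-th largest of $\{\overline X_j:j\ne i\}$;
- $\phi$ and $\Phi$: the standard normal density and distribution function;
- $N$: a standard normal variable, independent of all other variables;
- $Z_n^*$: the maximum of $n$ independent standard normal variables;
- $\lambda=\phi/\Phi$, $\omega=1/\lambda$ and $\psi(z)=\lambda(-z)-z$;
- $\eta_\tau(z)=\tau^{-1/2}\,\mathbb E\,\psi\big(\sqrt\tau\,z+\sqrt{1-\tau}\,N\big)$, for $0<\tau\le1$;
- $\mathcal G$: the class of continuously differentiable functions on $\mathbb R$ with bounded derivative.

Note that $i\in S$ if and only if $\overline X_i>M_i$. In that case $M_i$ is the largest sample mean among the dropped treatments.

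The risk of an estimator $\delta=(\delta_i)_{i\in S}$, which may use all the observed data, is
$$R(\underline\mu,\delta)=\mathbb E_{\underline\mu}\sum_{i\in S}(\delta_i-\mu_i)^2. \tag{2.1}$$
One estimator *dominates* another if its risk is nowhere larger and somewhere smaller. We call $\delta$ *conditionally unbiased* if $\mathbb E_{\underline\mu}(\delta_i\mid S=I)=\mu_i$ for all $\underline\mu$, all sets $I$ of size $m$ and all $i\in I$.

For $0\le c\le1$, define $\delta^{(c)}$ by
$$\delta^{(c)}_i=T_i-c\,\frac{1-\tau}{\sqrt\tau}\,\lambda\!\left(\frac{T_i-M_i}{\sqrt\tau}\right),\qquad i\in S. \tag{2.2}$$
Then $\delta_M=\delta^{(0)}$ is the MLE and $\delta_U=\delta^{(1)}$ is the UMVCUE.

The risks will be expressed through the linear functional
$$L_{\underline\mu}(g)=\sum_{i=1}^k\mathbb E_{\underline\mu}\big[\phi(M_i-\mu_i)\,g(M_i-\mu_i)\big],\qquad g\in\mathcal G. \tag{2.3}$$
Since $\phi(z)g(z)=\int_z^\infty\{tg(t)-g'(t)\}\phi(t)\,dt$, and $Z_i$ is independent of $M_i$, we also have
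$$L_{\underline\mu}(g)=\mathbb E_{\underline\mu}\sum_{i\in S}\{Z_i\,g(Z_i)-g'(Z_i)\}. \tag{2.4}$$
Let $A(\underline\mu)$ be the value of $L_{\underline\mu}$ at the function $g(z)=z$, and let $C(\underline\mu)=L_{\underline\mu}(\eta_\tau)$.

We need two preliminary lemmas.

**Lemma 2.1.**

(i) *On $\mathbb R$, we have $\psi>0$, $-1<\psi'<0$ and $\psi''>0$. Moreover, $\psi'=\psi^2+z\psi-1$ and $2\psi^2+z\psi>1$.*

(ii) *The function $\omega$ and all its derivatives are positive, and $\omega'=1+z\omega$.*

(iii) *For $0<\tau\le1$, the function $\eta_\tau$ belongs to $\mathcal G$ and is positive, strictly decreasing and strictly convex. The function $z\eta_\tau(z)-\eta_\tau'(z)$ is increasing in $z$.*

(iv) *For each $z$, $\eta_\tau(z)$ is strictly decreasing in $\tau\in(0,1]$.*

*Proof.* Given in the Appendix. ∎

**Lemma 2.2.**

(i) *The estimator $\delta_U$ is conditionally unbiased. Every conditionally unbiased $\delta$ satisfies $R(\underline\mu,\delta)\ge R(\underline\mu,\delta_U)$ for all $\underline\mu$.*

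(ii) *For all $\underline\mu$ and $0\le c\le 1$, we have $C(\underline\mu)>0$ and*
$$R(\underline\mu,\delta^{(c)})=\sigma_*^2\Big[m+(1-\tau)\big\{(1-c)^2A(\underline\mu)+c^2C(\underline\mu)\big\}\Big]. \tag{2.5}$$

*Proof.* Given in the Appendix. ∎

If the retained treatments had been fixed in advance, the pooled means would have risk $m\sigma_*^2$. We call $R(\underline\mu,\delta)-m\sigma_*^2$ the *excess risk* of $\delta$. Up to a common positive factor, $A$ and $C$ are the excess risks of the MLE and the UMVCUE.

## 3. A sharp lower bound for conditionally unbiased estimators

Let $V_d$ be a random variable with density proportional to
$$G_d(z)=\phi^2(z)\,\Phi^{d-1}(z),\qquad z\in\mathbb R.$$
We shall compare $L_{\underline\mu}(g)$ with $\mathbb E\,g(V_d)$. For this we use the first order differential equation associated with the density of $V_d$, a device from Stein's method (Stein, 1986). The next lemma gives the property of its solution on which the comparison rests.

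**Lemma 3.1.** *Let $g\in\mathcal G$ be convex and nonincreasing, with $\mathbb E\,g(V_d)=0$. Put*
$$f(z)=\frac1{G_d(z)}\int_{-\infty}^z g(t)G_d(t)\,dt,\qquad p(z)=\lambda(z)f(z).$$
*Then $f$ is nonnegative and bounded, it satisfies*
$$f'(z)+\{(d-1)\lambda(z)-2z\}f(z)=g(z), \tag{3.1}$$
*and $p$ is nonincreasing.*

*Proof.* Given in the Appendix. ∎

**Lemma 3.2.** *Let $p$ be nonnegative and nonincreasing on $\mathbb R$. For real $z_1,z_2,z_3$, let $y_l=(z_1+z_2+z_3-z_l)/2$. Then*
$$\sum_{l=1}^3p(y_l)\{\omega(z_l)-\omega(y_l)\}\ge0 .$$

*Proof.* We may assume that $z_1\le z_2\le z_3$, so that $y_1\ge y_2\ge y_3$. Both $p(y_l)$ and $\omega(z_l)-\omega(y_l)$ are then nondecreasing in $l$. By Chebyshev's sum inequality, the sum is at least
$$\frac13\Big(\sum_lp(y_l)\Big)\Big(\sum_l\omega(z_l)-\sum_l\omega(y_l)\Big).$$
The last factor is nonnegative, because $\omega$ is convex and the $y_l$ are the three pairwise averages of the $z_l$. ∎

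For $1\le j\le d$ and $t>0$, let $\underline\mu^{j,t}$ be a vector with $j+1$ coordinates equal to $0$, with $m-1$ equal to $t$, and with $d-j$ equal to $-t$. When $m=1$, we have $\underline\mu^{d,t}=\underline0$.

**Theorem 3.1.** *Let $m,d\ge1$ and $g\in\mathcal G$.*

(a) *If $g$ is convex and nonincreasing, then*
$$L_{\underline\mu}(g)\ge L_{\underline\mu}(1)\,\mathbb E\,g(V_d)\qquad\text{for all }\underline\mu\in\mathbb R^k .$$
*The inequality is strict if $g$ is strictly convex and the $\mu_i$ are not all equal.*

(b) *For $1\le j\le d$,*
$$\lim_{t\to\infty}L_{\underline\mu^{j,t}}(g)=j(j+1)\int g(z)G_j(z)\,dz .$$

*Proof.* (a) After subtracting a constant from $g$, we may assume that $\mathbb E\,g(V_d)=0$. Let $f$ and $p$ be as in Lemma 3.1. For $x\in\mathbb R$, write $z_i=x-\mu_i$ and $y_{ij}=(z_i+z_j)/2$. For a set $K\subset\{1,\dots,k\}$ of size $d+1$ and distinct $i,j\in K$, put
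$$q^K_{ij}(x)=\phi(z_i)\phi(z_j)\prod_{l\in K\setminus\{i,j\}}\Phi(z_l),\qquad Q_K(x)=\prod_{l\notin K}\{1-\Phi(z_l)\}.$$

We have $M_i=x$ when one of the other sample means equals $x$, exactly $m-1$ of them exceed $x$, and the remaining $d-1$ lie below $x$. Inserting the resulting density of $M_i$ in (2.3), and then using the convexity of $g$, we get
$$
\begin{aligned}
L_{\underline\mu}(g)&=\sum_K\int Q_K\sum_{\{i,j\}\subset K}q^K_{ij}\,\{g(z_i)+g(z_j)\}\,dx\\
&\ge2\sum_K\int Q_K\sum_{\{i,j\}\subset K}q^K_{ij}\,g(y_{ij})\,dx ,
\end{aligned}\tag{3.2}
$$
where the inner sums run over unordered pairs. This inequality is strict if $g$ is strictly convex and $\mu_i\ne\mu_j$ for some pair.

Fix $K$ and define
$$F_K(x)=\sum_{\{i,j\}\subset K}q^K_{ij}(x)f(y_{ij}).$$
By Lemma 3.1, $F_K$ is nonnegative and tends to $0$ as $x\to\pm\infty$. The logarithmic derivative of $q^K_{ij}$ is $\sum_{l\in K\setminus\{i,j\}}\lambda(z_l)-2y_{ij}$, and this sum has $d-1$ terms. Hence (3.1) gives
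$$
\begin{aligned}
\sum_{\{i,j\}\subset K}q^K_{ij}\,g(y_{ij})-F_K'
&=\sum_{\{i,j\}\subset K}\ \sum_{l\in K\setminus\{i,j\}}q^K_{ij}\,f(y_{ij})\{\lambda(y_{ij})-\lambda(z_l)\}\\
&=\sum_{\{i,j\}\subset K}\ \sum_{l\in K\setminus\{i,j\}}q^K_{ij}\lambda(z_l)\;p(y_{ij})\{\omega(z_l)-\omega(y_{ij})\}.
\end{aligned}\tag{3.3}
$$

The weight
$$q^K_{ij}\lambda(z_l)=\phi(z_i)\phi(z_j)\phi(z_l)\prod_{r\in K\setminus\{i,j,l\}}\Phi(z_r)$$
is positive and depends only on the unordered triple $\{i,j,l\}$. By Lemma 3.2, the three terms of (3.3) that belong to any one triple have a nonnegative sum. Thus (3.3) is nonnegative for every $x$. (For $d=1$ it is an empty sum.)

Since $Q_K$ is nonnegative and nonincreasing, (3.2) and an integration by parts now give
$$L_{\underline\mu}(g)\ge2\sum_K\int Q_KF_K'\,dx=-2\sum_K\int Q_K'F_K\,dx\ge0 .$$

(b) Keep $Z_1,\dots,Z_k$ fixed and let $t\to\infty$. If $\mu_i=0$, then $M_i$ is eventually the largest sample mean among the other $j$ treatments with mean zero. That maximum has density $j\phi\Phi^{j-1}$. If $\mu_i=\pm t$, then $M_i$ stays bounded, so $|M_i-\mu_i|\to\infty$. The function $\phi g$ is bounded and vanishes at $\pm\infty$, so the result follows from (2.3) by bounded convergence. ∎

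Now define
$$a_d=\mathbb E\,V_d,\qquad b_d(\tau)=\mathbb E\,\eta_\tau(V_d),\qquad \kappa_d(\tau)=\frac{a_d}{b_d(\tau)} . \tag{3.4}$$
We have $b_d(\tau)>0$ and $a_1=0$. For $d\ge2$, an integration by parts gives
$$\int zG_d(z)\,dz=\frac{d-1}2\int\phi^3(z)\Phi^{d-2}(z)\,dz, \tag{3.5}$$
so that $a_d>0$. None of these constants depends on $m$.

**Theorem 3.2.** *Consider the design of Section 2, with any $m,d,n_1,n_2\ge1$. For every $\underline\mu\in\mathbb R^k$ and every conditionally unbiased estimator $\delta$ with finite risk at $\underline\mu$, we have $R(\underline\mu,\delta)>m\sigma_*^2$ and*
$$\kappa_d(\tau)\,\big\{R(\underline\mu,\delta)-m\sigma_*^2\big\}\ \ge\ R(\underline\mu,\delta_M)-m\sigma_*^2 . \tag{3.6}$$
*The inequality is strict if $d\ge2$ and the $\mu_i$ are not all equal. The constant cannot be reduced, since*
$$\sup_{\underline\mu}\frac{R(\underline\mu,\delta_M)-m\sigma_*^2}{R(\underline\mu,\delta_U)-m\sigma_*^2}=\sup_{\underline\mu}\frac{A(\underline\mu)}{C(\underline\mu)}=\kappa_d(\tau). \tag{3.7}$$
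*The supremum is approached along $\underline\mu^{d,t}$ as $t\to\infty$. When $m=1$, it is attained at $\underline\mu=\underline0$.*

*Proof.* By Lemma 2.2, it is enough to consider $\delta=\delta_U$, whose excess risk is positive. Put
$$g(z)=\kappa_d(\tau)\,\eta_\tau(z)-z .$$
By Lemma 2.1(iii), $g$ belongs to $\mathcal G$ and is convex and decreasing. It is strictly convex if $d\ge2$. By (3.4), $\mathbb E\,g(V_d)=0$. Theorem 3.1(a) therefore gives
$$\kappa_d(\tau)\,C(\underline\mu)-A(\underline\mu)\ge0,$$
with strict inequality in the stated case. By (2.5), this is (3.6). Finally, Theorem 3.1(b) shows that $A/C$ tends to $a_d/b_d(\tau)$ along $\underline\mu^{d,t}$. ∎

**Remark 3.1.** In the configuration least favourable to the MLE, $m-1$ treatments are certain to be retained, and $d+1$ equally good treatments compete for the last place. This explains why the constant depends on the number of dropped treatments and not on $k$.

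## 4. Domination of the UMVCUE by the MLE

By Theorem 3.2, it remains to find out when $\kappa_d(\tau)\le1$.

**Lemma 4.1.**

(i) *For $d\ge2$, $\kappa_d(\tau)$ is continuous and strictly increasing in $\tau\in(0,1]$, and tends to $0$ as $\tau\downarrow0$.*

(ii) *For each $\tau\in(0,1]$, $\kappa_d(\tau)$ is strictly increasing in $d$.*

(iii) *$\kappa_3(1)<1<\kappa_4(1)$.*

*Proof.* Given in the Appendix. ∎

For each $d\ge4$ there is thus a unique $\tau_d\in(0,1)$ with $\kappa_d(\tau_d)=1$, and $\tau_4>\tau_5>\cdots$. Explicitly, $\tau_d$ is the root of
$$\mathbb E\,\psi\big(\sqrt\tau\,V_d+\sqrt{1-\tau}\,N\big)=\sqrt\tau\,a_d . \tag{4.1}$$

**Theorem 4.1.** *Consider the design of Section 2 with the risk (2.1), and let $m\ge1$ be arbitrary.*

(a) *If $d\le3$, then for all $n_1$ and $n_2$, every conditionally unbiased estimator $\delta$ satisfies*
$$R(\underline\mu,\delta_M)<R(\underline\mu,\delta)\qquad\text{for all }\underline\mu\in\mathbb R^k .$$

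(b) *If $d\ge4$ and $n_2/(n_1+n_2)\le\tau_d$, then the MLE dominates every conditionally unbiased estimator.*

(c) *If $d\ge4$ and $n_2/(n_1+n_2)>\tau_d$, then each of the MLE and the UMVCUE has a strictly smaller risk than the other at some $\underline\mu$.*

*In particular, the MLE dominates the UMVCUE for all $n_1$ and $n_2$ if and only if $d\le3$.*

*Proof.* In case (a), Lemma 4.1 gives $\kappa_d(\tau)\le\kappa_3(1)<1$. The conclusion follows from (3.6), because the excess risk of $\delta$ is positive.

In case (b), $\kappa_d(\tau)\le1$. Theorem 3.2 gives $R(\underline\mu,\delta_M)\le R(\underline\mu,\delta)$ for all $\underline\mu$, with strict inequality whenever the means are not all equal.

In case (c), $\kappa_d(\tau)>1$, so $A>C$ at some point by (3.7). On the other hand, Theorem 3.1(b) shows that $A/C$ tends to $a_1/b_1(\tau)=0$ along $\underline\mu^{1,t}$, so $A<C$ at some point. The assertion follows from (2.5). ∎

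**Corollary 4.1.1.** *The conclusions of Theorem 4.1(a) and (b) remain true when the common variance $\sigma^2$ is unknown.*

*Proof.* The MLE does not involve $\sigma$. An estimator that is conditionally unbiased for all $(\underline\mu,\sigma)$ is conditionally unbiased in each submodel with $\sigma$ fixed, where Theorem 4.1 applies. ∎

**Remark 4.1.** An estimator that is unbiased given the complete first stage ranking is also unbiased given $S$. For the designs considered here, parts (a) and (b) and the corollary therefore cover the estimators of Cohen and Sackrowitz (1989), Bowden and Glimm (2008), Robertson and Glimm (2019) and Masihuddin and Misra (2023).

We next determine the size of $\tau_d$. The functions $x-\psi(x)$ and $x-\mathbb E\,\psi(x+N)$ are negative at $0$ and have derivatives greater than $1$. Let $\beta_0$ and $\beta$ be their respective zeros, which are unique and positive.

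Theorem 3.1(b) with $m=1$ and $j=d$, together with (2.4), gives
$$d(d+1)\int g(z)G_d(z)\,dz=\mathbb E\big\{Z^*_{d+1}\,g(Z^*_{d+1})-g'(Z^*_{d+1})\big\},\qquad g\in\mathcal G. \tag{4.2}$$
Taking $g(z)=z$ and $g(z)=1$, we obtain
$$a_d=\frac{\mathbb E\,(Z^*_{d+1})^2-1}{\mathbb E\,Z^*_{d+1}} . \tag{4.3}$$

**Theorem 4.2.** *For every $d\ge4$,*
$$\frac{\beta_0^2}{a_d^2}\le\tau_d\le\frac{\beta^2}{a_d^2} . \tag{4.4}$$
*As $d\to\infty$, we have $\tau_d\sim\beta^2/(2\log d)$.*

*Proof.* Put $x_d=\sqrt{\tau_d}\,a_d$. Equation (4.1) reads
$$x_d=\mathbb E\,\psi\big(x_d+\sqrt{\tau_d}\,(V_d-a_d)+\sqrt{1-\tau_d}\,N\big). \tag{4.5}$$
Jensen's inequality gives $x_d\ge\psi(x_d)$, so $x_d\ge\beta_0$.

For the upper bound we use the sign change argument of Karlin and Novikoff (1963). Let $\rho$ be the density of $V_d-a_d$. The ratio $\rho/\phi$ is strictly log-concave and vanishes at $\pm\infty$. Hence $\rho>\phi$ exactly on a nonempty bounded interval $J$.

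Let $h$ be convex and Lipschitz, and let $\ell$ be the affine function that agrees with $h$ at the ends of $J$. Then $(h-\ell)(\rho-\phi)\le0$ everywhere. Also $\int\ell\,(\rho-\phi)=0$, because both densities have mean zero. Therefore
$$\mathbb E\,h(V_d-a_d)\le\mathbb E\,h(N). \tag{4.6}$$
It follows that the right side of (4.5) does not decrease when $V_d-a_d$ is replaced by an independent standard normal variable. Thus $x_d\le\mathbb E\,\psi(x_d+N)$, that is, $x_d\le\beta$. This proves (4.4).

It is classical that $\mathbb E\,Z_n^*\sim\sqrt{2\log n}$ and $\operatorname{Var}Z_n^*\le1$. So $a_d\sim\sqrt{2\log d}$ by (4.3), and $\tau_d\to0$ by (4.4). Using $|\psi'|<1$ in (4.5), and (4.6) with $h(z)=|z|$, we get
$$|x_d-\mathbb E\,\psi(x_d+N)|\le\big(\sqrt{\tau_d}+1-\sqrt{1-\tau_d}\big)\,\mathbb E|N|\longrightarrow0 .$$
Hence $x_d\to\beta$, and the last assertion follows. ∎

### 4.1 Further results on partial bias correction

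The estimator $\delta^{(c)}=(1-c)\delta_M+c\,\delta_U$ removes exactly the fraction $c$ of the conditional bias of the MLE. Averaging a corrected and an uncorrected estimator is a familiar idea; see, for example, Zhong and Prentice (2008). Theorem 3.2 identifies the constant weights that improve uniformly on the UMVCUE. Write
$$\kappa=\kappa_d(\tau),\qquad c^*=\frac{\kappa}{1+\kappa},\qquad \delta^*=\delta^{(c^*)}.$$

**Theorem 4.3.** *Consider the design of Section 2, with any $m,d,n_1,n_2\ge1$, and let $0\le c<1$. Then*
$$\sup_{\underline\mu}\frac{R(\underline\mu,\delta^{(c)})-m\sigma_*^2}{R(\underline\mu,\delta_U)-m\sigma_*^2}=(1-c)^2\kappa+c^2 . \tag{4.7}$$
*The estimator $\delta^{(c)}$ dominates the UMVCUE if and only if $c\ge(\kappa-1)/(\kappa+1)$. The right side of (4.7) is smallest at $c=c^*$, where it equals $\kappa/(1+\kappa)<1$. In particular, $\delta^*$ has a strictly smaller risk than the UMVCUE at every $\underline\mu$.*

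*Proof.* Equation (4.7) follows from (2.5) and (3.7). Its right side is at most $1$ if and only if $(1-c)\kappa\le1+c$, which is the stated condition. If equality holds, then $\kappa\ge1$, so $d\ge2$. In that case $A<\kappa C$ at unequal means by Theorem 3.2, and domination still holds. The remaining assertions follow by minimizing the quadratic in $c$. ∎

When a single treatment is retained, the maximum risks can also be found exactly.

**Theorem 4.4.** *In the design of Section 2, let $m=1$ and $k\ge3$, and put $\alpha_k=\mathbb E\,(Z_k^*)^2-1>0$. For $0\le c\le1$,*
$$\sup_{\underline\mu}R(\underline\mu,\delta^{(c)})=R(\underline0,\delta^{(c)})=\sigma_*^2\Big[1+(1-\tau)\,\alpha_k\Big\{(1-c)^2+\frac{c^2}{\kappa}\Big\}\Big].$$
*The factor in braces equals $1$ for the MLE, $1/\kappa$ for the UMVCUE and $1/(1+\kappa)$ for $\delta^*$.*

*Proof.* The function $h(z)=z\eta_\tau(z)-\eta_\tau'(z)$ is increasing by Lemma 2.1(iii). Writing $Z_S$ for the first stage error of the retained treatment, we get from (2.4)
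$$C(\underline\mu)=\mathbb E_{\underline\mu}\,h(Z_S)\le\mathbb E\,h\big(\max_iZ_i\big)=C(\underline0).$$
By Theorem 3.2,
$$A(\underline\mu)\le\kappa C(\underline\mu)\le\kappa C(\underline0)=A(\underline0).$$
Also $A(\underline0)=\alpha_k$ by (2.4), and this is positive because $\kappa>0$. Substitution in (2.5) completes the proof. ∎

**Remark 4.2.** For $m=1$ and $k\ge3$, exactly one of two things happens. Either the MLE dominates the UMVCUE ($\kappa\le1$), or the UMVCUE has a strictly smaller maximum risk than the MLE ($\kappa>1$). In both cases $\delta^*$ dominates the UMVCUE, has a smaller maximum risk than the MLE, and divides the conditional bias of the MLE by $1+\kappa$. The non-minimaxity of the MLE is due to Lu et al. (2013). We do not claim that $\delta^*$ is minimax or admissible.

## 5. Numerical illustration

The figures in this section are numerical evaluations, and no proof depends on them. The constants of Theorem 4.2 are $\beta_0\approx0.612$ and $\beta\approx0.673$. Table 1 gives $a_d$, obtained from (4.3) and the moments of the normal maximum, together with the bounds (4.4) rounded outwards.

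**Table 1: Bounds on the threshold $\tau_d$ for $n_2/(n_1+n_2)$.**

| Dropped treatments $d$ | 4 | 5 | 6 | 7 | 9 | 19 |
|---|---|---|---|---|---|---|
| $a_d$ | 0.688 | 0.806 | 0.902 | 0.983 | 1.113 | 1.480 |
| Lower bound | 0.79 | 0.57 | 0.45 | 0.38 | 0.30 | 0.17 |
| Upper bound | 0.96 | 0.70 | 0.56 | 0.47 | 0.37 | 0.21 |

For the common choice $n_1=n_2$, we note the following.

(i) The table shows that the MLE dominates the UMVCUE for $d\le5$, and does not for $d\ge7$. For $d=6$, put $x=a_6/\sqrt2\approx0.638$. Jensen's inequality gives $\kappa_6(1/2)\le x/\mathbb E\,\psi(x+N/\sqrt2)$, and the denominator is about $0.644$. Numerically, therefore, domination holds exactly for $d\le6$.

(ii) For $k=6$ and $m=1$, we have $\kappa\approx0.85$. In units of $\sigma_*^2$, the maximum risks of the UMVCUE, the MLE and $\delta^*$ are about $1.60$, $1.51$ and $1.28$. Here $\delta^*$ removes about 46% of the bias of the MLE.

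## 6. Concluding Remarks

In the balanced Gaussian two-stage DLD, a single constant $\kappa_d(\tau)$ decides whether the MLE dominates the UMVCUE. If at most three treatments are dropped, conditional unbiasedness increases the unconditional mean squared error at every configuration of the means, for all stage sizes. The number three cannot be increased. With four or more dropped treatments, the UMVCUE is better at some configurations as soon as the second stage fraction exceeds $\tau_d$.

These results concern the risk averaged over the selection. They do not assert domination conditionally on each selected set. The proofs also use the equality of the variances and of the first stage sample sizes. Unequal allocation, stopping for futility and designs with more than two stages are not covered, and it would be useful to know whether a single least favourable configuration exists there too.

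## References

Bowden, J., Brannath, W., and Glimm, E. (2014). Empirical Bayes estimation of the selected treatment mean for two-stage drop-the-loser trials: a meta-analytic approach. *Statistics in Medicine*, 33(3):388–400.

Bowden, J. and Glimm, E. (2008). Unbiased estimation of selected treatment means in two-stage trials. *Biometrical Journal*, 50(4):515–527.

Brewster, J.-F. and Zidek, J. (1974). Improving on equivariant estimators. *The Annals of Statistics*, 2(1):21–38.

Carreras, M. and Brannath, W. (2013). Shrinkage estimation in two-stage adaptive designs with midtrial treatment selection. *Statistics in Medicine*, 32(10):1677–1690.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, 8(3):273–278.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4):1251–1279.

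Lu, X., Sun, A., and Wu, S. S. (2013). On estimating the mean of the selected normal population in two-stage adaptive designs. *Journal of Statistical Planning and Inference*, 143(7):1215–1220.

Masihuddin and Misra, N. (2022). Estimation of the selected treatment mean in two-stage drop-the-losers design. arXiv:2209.08567.

Masihuddin and Misra, N. (2023). On estimating the selected treatment mean under a two-stage adaptive design. arXiv:2301.09124.

Robertson, D. S., Choodari-Oskooei, B., Dimairo, M., Flight, L., Pallmann, P., and Jaki, T. (2023). Point estimation for adaptive trial designs I: a methodological review. *Statistics in Medicine*, 42(2):122–145. arXiv:2105.08836.

Robertson, D. S. and Glimm, E. (2019). Conditionally unbiased estimation in the normal setting with unknown variances. *Communications in Statistics – Theory and Methods*, 48(3):616–627.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, 24(1):130–132.

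Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward.

Zhong, H. and Prentice, R. L. (2008). Bias-reduced estimators and confidence intervals for odds ratios in genome-wide association studies. *Biostatistics*, 9(4):621–634.

## Appendix

Throughout the Appendix, $s=\sqrt\tau$ and $v=1-\tau$.

**Proof of Lemma 2.1.** (i) We have $\psi(z)=\mathbb E(N-z\mid N>z)>0$. The function $r(z)=\psi(z)+z=\phi(z)/\{1-\Phi(z)\}$ is the normal hazard rate. Sampford (1953) proved that $0<r'<1$ and $r''>0$ on $\mathbb R$, which gives the assertions on the signs and bounds of $\psi'$ and $\psi''$. Direct differentiation gives $r'=r\psi$ and $r''=r(2\psi^2+z\psi-1)$. The last two assertions follow.

(ii) Positivity follows from $\omega(z)=\int_0^\infty e^{zu-u^2/2}\,du$. The identity follows by differentiating $\Phi/\phi$.

(iii) The first statement follows from (i) by differentiating under the expectation. For the second, put $U=sz+\sqrt v\,N$. Gaussian integration by parts gives
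$$\mathbb E\,[UH(U)]=sz\,\mathbb E\,H(U)+v\,\mathbb E\,H'(U),\qquad H\in\{\psi,\psi'\}. \tag{A.1}$$
Taking $H=\psi$ and using (i), we obtain
$$z\eta_\tau(z)-\eta_\tau'(z)=\frac zs\,\mathbb E\,\psi(U)-\mathbb E\,\psi'(U)=\frac{\mathbb E\,[U\psi(U)-\psi'(U)]}{s^2}=\frac{1-\mathbb E\,\psi^2(U)}{s^2}.$$
This is increasing in $z$, because $\psi$ is positive and decreasing.

(iv) For $0<s<1$, Gaussian integration by parts and (A.1) with $H=\psi'$ give
$$s\frac{\partial}{\partial s}\mathbb E\,\psi(U)=sz\,\mathbb E\,\psi'(U)-s^2\,\mathbb E\,\psi''(U)=\mathbb E\,[U\psi'(U)-\psi''(U)] .$$
Differentiating $\psi'=\psi^2+z\psi-1$ yields $z\psi'-\psi''-\psi=-2\psi(1+\psi')$. Therefore
$$\frac{\partial}{\partial s}\Big\{\frac1s\,\mathbb E\,\psi(U)\Big\}=-\frac2{s^2}\,\mathbb E\big[\psi(U)\{1+\psi'(U)\}\big]<0 .$$
Continuity at $s=1$ completes the proof. ∎

**Proof of Lemma 2.2.** The variables $T_i\sim N(\mu_i,v)$ and $\overline X_i-T_i\sim N(0,s^2)$ are independent.

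(i) We follow the argument of Cohen and Sackrowitz (1989). Given $S=I$, the observed data form a $k$-parameter exponential family with natural parameter space $\mathbb R^k$. The statistic $\big((T_i)_{i\in I},(\overline X_j)_{j\notin I}\big)$ is complete and sufficient in this family.

Given this statistic and $S=I$, the variables $\overline X_i$, $i\in I$, are independent $N(T_i,s^2)$ variables truncated below at $\max_{j\notin I}\overline X_j=M_i$. Their conditional means are $T_i+s\lambda((T_i-M_i)/s)$. The conditional mean of $\overline Y_i=(T_i-v\overline X_i)/s^2$ is therefore $\delta^{(1)}_i$. Since $\overline Y_i$ is unbiased given $S=I$, the Lehmann–Scheffé theorem shows that $\delta_i^{(1)}$ is conditionally unbiased with minimum conditional variance. Summing over $i\in I$ and averaging over $I$ gives (i).

(ii) We have $C(\underline\mu)>0$ because $\eta_\tau>0$. Fix $i$ and condition on $M_i$, which is independent of $(\overline X_i,T_i)$. Write
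$$z=M_i-\mu_i,\qquad U=T_i-\mu_i,\qquad W=\frac{U-z}s,\qquad \Delta=\frac vs\,\lambda(W).$$
Then $\delta^{(c)}_i-\mu_i=U-c\Delta$, the event $\{i\in S\}$ is $\{Z_i>z\}$, and $\mathbb P(Z_i>z\mid U)=\Phi(W)$.

Given $Z_i$, the variable $U$ has the $N(vZ_i,vs^2)$ distribution. Hence
$$\mathbb E\,[U^2;\,Z_i>z]=\int_z^\infty(vs^2+v^2t^2)\phi(t)\,dt=v\{1-\Phi(z)\}+v^2z\phi(z). \tag{A.2}$$
The conditional density of $Z_i$ at $z$, given $U$, is $\phi(W)/s$. For any function $H$ of polynomial growth, Bayes' formula thus gives
$$\mathbb E\,[H(U)\phi(W)/s]=\phi(z)\,\mathbb E\,[H(U)\mid Z_i=z].$$
Given $Z_i=z$, we have $-W\sim N(sz,v)$. Using $\lambda\Phi=\phi$ and $\lambda(W)=-W+\psi(-W)$, we get
$$\mathbb E\,[U\Delta;\,Z_i>z]=v\,\mathbb E\,[U\phi(W)/s]=v^2z\phi(z), \tag{A.3}$$
$$\mathbb E\,[\Delta^2;\,Z_i>z]=\frac{v^2}s\,\mathbb E\,[\lambda(W)\phi(W)/s]=v^2\phi(z)\{z+\eta_\tau(z)\}. \tag{A.4}$$
By (A.2)–(A.4),
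$$\mathbb E\,[(U-c\Delta)^2;\,Z_i>z]=v\,\mathbb P(Z_i>z)+v^2\phi(z)\{(1-c)^2z+c^2\eta_\tau(z)\}.$$
Take the expectation over $M_i$ and sum over $i$. Since $\sum_i\mathbb P(i\in S)=m$, and $\sigma_*^2=v$ in our units, we obtain (2.5). ∎

**Proof of Lemma 3.1.** Since $g$ is nonincreasing and $\int gG_d=0$, the function
$$\Gamma(z)=\int_{-\infty}^zgG_d=-\int_z^\infty gG_d$$
is nonnegative. Hence $f\ge0$. Moreover,
$$f(z)\le\frac1{\phi^2(z)}\int_{-\infty}^z|g|\phi^2\quad(z\le0),\qquad f(z)\le\frac{2^{d-1}}{\phi^2(z)}\int_z^\infty|g|\phi^2\quad(z\ge0).$$
Both right sides are bounded, because $g$ grows at most linearly. Equation (3.1) follows by differentiating $fG_d=\Gamma$.

It remains to show that $p$ is nonincreasing. Put $w=\phi\,\Phi^d$, so that $wp=\Gamma$, $G_d=\lambda w$ and $w'/w=d\lambda-z$. Then $p'+(d\lambda-z)p=\lambda g$. Define
$$D=\omega p'=g-(d-z\omega)\,p .$$
This function is continuously differentiable and has the sign of $p'$. By Lemma 2.1(ii), $(z\omega)'=\omega''$. Hence
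$$D'=g'+\omega''p-(d-z\omega)p'=g'+\omega''p-(d\lambda-z)D,$$
that is,
$$(wD)'=w\,(g'+\omega''p). \tag{A.5}$$
Also $wD=wg-d\,fG_d+zfw$, which tends to $0$ as $z\to\pm\infty$ because $f$ is bounded.

Suppose that $D>0$ somewhere. Let $J$ be a maximal open interval, possibly unbounded, on which $D>0$. Then $wD$ is positive on $J$ and tends to $0$ at both ends of $J$. By the mean value theorem and (A.5), there are points $t_1<t_2$ in $J$ such that $g'+\omega''p$ is positive at $t_1$ and negative at $t_2$.

On $J$, however, $p$ is nonnegative and increasing, $\omega''$ is positive and increasing, and $g'$ is nondecreasing. So $g'+\omega''p$ is nondecreasing on $J$, a contradiction. Hence $D\le0$ on $\mathbb R$, and $p$ is nonincreasing. ∎

**Proof of Lemma 4.1.** (i) By Lemma 2.1(iv), $b_d(\tau)$ is strictly decreasing in $\tau$. Since $\psi$ is Lipschitz, $b_d$ is continuous on $(0,1]$, and $\sqrt\tau\,b_d(\tau)\to\mathbb E\,\psi(N)>0$ as $\tau\downarrow0$. As $a_d>0$, assertion (i) follows.

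(ii) The ratio $G_{d+1}/G_d=\Phi$ is strictly increasing, so $V_{d+1}$ is strictly stochastically larger than $V_d$. Hence $a_{d+1}>a_d\ge0$ and $0<b_{d+1}(\tau)<b_d(\tau)$.

(iii) Let $P_j(\varrho)$ be the probability that $j$ standard normal variables with common correlation $\varrho$ are all negative. The classical orthant formulas are
$$P_1(\varrho)=\frac12,\qquad P_2(\varrho)=\frac14+\frac{\arcsin\varrho}{2\pi},\qquad P_3(\varrho)=\frac18+\frac{3\arcsin\varrho}{4\pi}.$$
Since $\phi^2$ and $\phi^3$ are multiples of the $N(0,1/2)$ and $N(0,1/3)$ densities,
$$\int\phi^2\Phi^j=\frac{P_j(1/3)}{2\sqrt\pi},\qquad\int\phi^3\Phi^j=\frac{P_j(1/4)}{2\pi\sqrt3}. \tag{A.6}$$

For $d=3$, equations (3.5) and (A.6) give
$$a_3=\frac1{2\sqrt{3\pi}\,P_2(1/3)}=0.535\ldots$$
We have $\eta_1=\psi$, and the convex function $\psi$ lies above its tangent at $0$. Therefore
$$b_3(1)=\mathbb E\,\psi(V_3)\ge\sqrt{\frac2\pi}-\Big(1-\frac2\pi\Big)a_3>0.60>a_3 .$$
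Thus $\kappa_3(1)<1$.

For $d=4$, apply (4.2) to $g(z)=z-\psi(z)$. By Lemma 2.1(i), $zg-g'=z^2+\psi^2-2$. Hence $a_4-b_4(1)$ has the same sign as
$$\mathbb E\,(Z_5^*)^2+\mathbb E\,\psi^2(Z_5^*)-2 . \tag{A.7}$$
From (4.2), (3.5) and (A.6),
$$\mathbb E\,Z_5^*=\frac{10\,P_3(1/3)}{\sqrt\pi}=1.162\ldots,\qquad\mathbb E\,(Z_5^*)^2=1+\frac{5\sqrt3\,P_2(1/4)}\pi=1.800\ldots$$
Since $2(0.46)^2+1.2\,(0.46)=0.9752<1$, the inequality $2\psi^2+z\psi>1$ forces $\psi(1.2)>0.46$. As $\psi$ is positive, convex and decreasing, Jensen's inequality gives
$$\mathbb E\,\psi^2(Z_5^*)\ge\psi^2(\mathbb E\,Z_5^*)\ge\psi^2(1.2)>0.2116 .$$
So (A.7) exceeds $1.79+0.2116-2>0$, and $\kappa_4(1)>1$. ∎
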